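# On Comparing Models by Stochastic Complexity in Robust Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic complexity criteria for robust regression replace the exact complexity of a model by a Fisher information term. The error of this replacement can diverge once the number $p$ of variables is of larger order than $\sqrt n$. Model selection, however, uses only differences of complexities, and we ask how accurate these are. We take Huber's least favorable errors, with known scale and fixed weights, and let $h$ bound the leverages of the weighted full design. Suppose that $h$ is small and that $h\log p\le\gamma$ for a fixed $\gamma<\gamma_c=-\log(1-E\psi_c')$. We prove that the errors of any two submodels then differ by $O(h)$ for each variable in which the models differ. For balanced designs this allows $p$ of order $n/\log n$. The logarithm is necessary, and the constant is correct within a factor of two: if $h\log p\ge\gamma>2\gamma_c$, the price of a single variable can be overstated by a multiple of $\log n$. The bounded influence weights of Qian and Künsch, whenever they exist, supply a leverage bound for all submodels at once.

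*Key words and phrases:* model selection, robust regression, stochastic complexity, normalized maximum likelihood, leverage, Stein's method.

## 1 Introduction

The minimum description length principle selects the model which gives the data the shortest code. Exact code lengths are seldom available, so one works with an approximation based on the Fisher information. Qian and Künsch (1996) derived such a criterion for robust linear regression and proved its consistency for a fixed set of independent variables. In this paper we study how many variables the underlying approximation can tolerate.

Rissanen (1996) showed that the approximation has error $o(1)$ in regular models of fixed dimension. Dowty (2015) obtained higher order terms for exponential families. In growing dimension, the related Laplace and saddlepoint approximations were studied by Tang and Reid (2021). The furthest reaching result we know is that of Katsevich and Katsevich (2026). For any fixed $k$, they expand the logarithm of a Laplace integral with a smooth integrand up to a remainder of order $p^{k+1}/n^k$. For non-smooth estimators, Lau and Choi (2026) compute exact complexities by sampling.

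Two features set our problem apart. First, Huber's function is not smooth, and it has no curvature in the tails. Second, an error which is shared by two competing models does not affect the choice between them. The relevant question is therefore whether the *price of one more variable* is correct, even when the two code lengths are both far off. To our knowledge this question has not been considered. We answer it without expanding either code length.

We use the framework of Qian and Künsch. Let $X$ be an $n\times p$ matrix of rank $p$ with rows $x_i^t$. Let $W=\mathrm{diag}(w(x_1),\dots,w(x_n))$ contain positive weights, and let $\sigma$ be a fixed scale. A model is a subset $\alpha\subset\{1,\dots,p\}$ of size $p_\alpha$, with design matrix $X_\alpha$. For coding purposes, the standardized errors $w(x_i)(y_i-x_{\alpha i}^t\beta_\alpha)/\sigma$ are treated as independent, with the least favorable density of Huber (1964),

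$$f_0(r)\propto e^{-\rho_c(r)},\qquad \rho_c(r)=\begin{cases}\frac12r^2,&|r|<c,\\ c|r|-\frac12c^2,&|r|\ge c.\end{cases}$$

The constant $0<c<\infty$ is fixed. With $\psi_c=\rho_c'$ we put

$$I=E_{f_0}\psi_c^2=E_{f_0}\psi_c'=\int_{-c}^cf_0,\qquad \gamma_c=-\log(1-I).\tag{1.1}$$

For $c=1.345$ we have $I\approx0.774$ and $\gamma_c\approx1.49$. If $\hat\beta_\alpha$ is the maximum likelihood estimator, the criterion of Qian and Künsch is

$$\sum_{i=1}^n\rho_c\Big\{\frac{w(x_i)}\sigma(y_i-x_{\alpha i}^t\hat\beta_\alpha)\Big\}+\frac{p_\alpha}2\log I+\frac12\log|X_\alpha^tW^2X_\alpha|+\log\prod_{j=1}^{p_\alpha}\frac{|\hat\beta_{\alpha j}|+n^{-1/4}}\sigma.\tag{1.2}$$

Our concern is with the two middle terms. All results are statements about code lengths, so the data need not follow $f_0$.

In section 2 we define the approximation error and give an exact formula for the price of a variable. Section 3 contains the main results. In section 4 we apply them to bounded influence weights, and section 5 gives examples. The theorems are proved in the appendix.

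## 2 The Model Complexity and Its Approximation

### 2.1 The Exact Code Length

For an even log-concave density $f=e^{-\rho}$ and a subspace $L\subset\mathbb R^n$, define

$$V(z)=\min_{e\in L}\sum_{i=1}^n\rho(z_i-e_i),\qquad C(L)=\int_{L^\perp}e^{-V(z)}dz,$$

and

$$\Delta(L)=\log C(L)-\frac{\dim L}2\log\frac I{2\pi}.\tag{2.1}$$

Here $I=\int\psi^2f$ and $\psi=\rho'$. Unless we say otherwise, $f=f_0$.

Let $L_\alpha$ be the column space of $WX_\alpha$, and let $\Theta_\alpha$ be a parameter region of finite positive volume. Where $\hat\beta_\alpha$ is not unique, take a measurable regression equivariant version. For data with $\hat\beta_\alpha\in\Theta_\alpha$, the code with minimax regret is given by the normalized maximum likelihood (Shtarkov 1987, Rissanen 1996). Its length is the negative maximized log-likelihood plus the logarithm of the integral of the maximized likelihood over these data.

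Write $Wy/\sigma=z+WX_\alpha\beta/\sigma$ with $z\in L_\alpha^\perp$, and integrate over $\beta$ first. The logarithm of the integral becomes

$$\frac{p_\alpha}2\log I+\frac12\log|X_\alpha^tW^2X_\alpha|+\log\frac{\mathrm{vol}(\Theta_\alpha)}{(\sqrt{2\pi}\,\sigma)^{p_\alpha}}+\Delta(L_\alpha).\tag{2.2}$$

The first three terms are Rissanen's approximation. The first two of them appear in (1.2). The third describes the parameter region, and (1.2), which comes from a two-step code, has a data-dependent term in its place. Thus $\Delta(L_\alpha)$ is the error made by using the Fisher information. It does not depend on $\Theta_\alpha$, on $\sigma$ or on the responses, and it vanishes for normal errors.

### 2.2 The Price of One Variable

Let $L'$ be spanned by $L$ and a unit vector $v\perp L$. Let $Q$ be the distribution on $L^\perp$ with density $e^{-V}/C(L)$. Since $V$ is convex, the maximum of $e^{-V}$ on a line parallel to $v$ is half its total variation there. Hence

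$$\frac{C(L')}{C(L)}=\frac12E_Q|\eta|,\qquad \eta=\partial_vV.\tag{2.3}$$

For differentiable $\rho$ we have $\eta=\sum_iv_i\psi(r_i)$, where $r$ is the residual vector in the smaller model. The price of a variable is therefore determined by the mean absolute value of its score statistic under $Q$. The Fisher information approximation replaces $\eta$ by a $N(0,I)$ variable.

Identity (2.3) is a form of Cauchy's projection formula, which Barthe and Naor (2002) used for projections of $\ell_p$ balls. For Laplace errors, $C(L)$ is a multiple of the volume of a projection of the cross-polytope. The largest such volume was found by Ivanov (2026).

## 3 Accuracy of Model Comparisons

The leverages of a subspace are the diagonal elements of the orthogonal projection onto it. Our main result involves the design only through their maximum.

**Theorem 3.1** *For every $0<\gamma<\gamma_c$ there is a constant $K=K(c,\gamma)$ with the following property. Let $L\subset L'\subset\mathbb R^n$ have dimensions $p-1$ and $p$, and let all leverages of $L'$ be at most $h$. Then*

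$$\big|\exp\{\Delta(L')-\Delta(L)\}-1\big|\le K\big(h+pe^{-\gamma/h}\big).\tag{3.1}$$

A term of the second kind cannot be avoided. Consider the one-way layout with $p$ groups of $m$ observations, where $p$ and $m$ are even. Let $L'$ consist of the vectors which are constant on each group, so that all leverages equal $h=1/m$. Let $L\subset L'$ be defined by the constraint that the first $p/2$ group levels have the same sum as the last $p/2$. Both models contain an intercept.

**Theorem 3.2** *For this pair of models,*

$$\Delta(L')-\Delta(L)\le\gamma_cm+\frac12\log\frac{\pi m}p.\tag{3.2}$$

*In particular, if $p\to\infty$ and $h\log p\ge\gamma$ for a fixed $\gamma>2\gamma_c$, the left side is at most $-(\frac12-\gamma_c/\gamma+o(1))\log n$. For Laplace errors, (3.2) holds with $\gamma_c$ replaced by $0$.*

The restriction on $h\log p$ is absent when the curvature of the loss is bounded away from zero.

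**Theorem 3.3** *Suppose that $f=e^{-\rho}$ satisfies the following condition.*

(A) *$\rho$ is even, it has a bounded continuous third derivative, and $\delta\le\rho''\le1$ for some $\delta>0$.*

*Then, for $L$, $L'$ and $h$ as in Theorem 3.1, the left side of (3.1) is at most $Kh$, where $K$ depends only on $f$.*

Theorem 3.1 extends at once to pairs of models which are not nested. We write $|\alpha\triangle\alpha'|$ for the number of variables which belong to exactly one of $\alpha$ and $\alpha'$.

**Corollary 3.1** *For every $0<\gamma<\gamma_c$ there are positive constants $h_0$ and $K$, depending only on $c$ and $\gamma$, with the following property. If the leverages of $WX$ are at most $h\le h_0$ and $h\log p\le\gamma$, then*

$$|\Delta(L_\alpha)-\Delta(L_{\alpha'})|\le Kh\,|\alpha\triangle\alpha'|\qquad\text{for all }\alpha,\alpha'.\tag{3.3}$$

Indeed, a submodel has no larger leverages than the full model. Apply Theorem 3.1 with some $\gamma'\in(\gamma,\gamma_c)$, and note that $pe^{-\gamma'/h}\le e^{-(\gamma'-\gamma)/h}\le h/(\gamma'-\gamma)$. For small $h$ we can take logarithms. Then pass from $\alpha$ to $\alpha'$ one variable at a time.

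## 4 Choice of $w(x)$ and Effect on the Selection

An outlier in the independent variables can have leverage close to one, so (3.3) may not apply to the unweighted design. Qian and Künsch propose the weights $w(x)=\min(1,b/\|Bx\|)$, where the non-singular matrix $B$ solves

$$\frac In\sum_{i=1}^nw(x_i)^2x_ix_i^t=(B^tB)^{-1}.\tag{4.1}$$

They compute these weights once, from the full model, with the aim of bounding the sensitivity of the estimator. The same choice also bounds the leverages, because (4.1) gives

$$w(x_i)^2x_i^t(X^tW^2X)^{-1}x_i=\frac In\,w(x_i)^2\|Bx_i\|^2\le\frac{Ib^2}n.$$

**Corollary 4.1** *Suppose that the weights come from a solution of (4.1), and put $h=Ib^2/n$. If $h\le h_0$ and $h\log p\le\gamma$, with the constants of Corollary 3.1, then (3.3) holds. No further condition on $X$ is needed.*

Since the leverages sum to $p$, a solution of (4.1) requires $Ib^2\ge p$. With $b^2$ proportional to $p$, the error per variable is $O(p/n)$ for $p$ up to a constant multiple of $n/\log n$.

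The consequence for selection is direct. Suppose that $\hat\alpha$ minimizes the approximate code length, and that it beats every other $\alpha$ by more than $Kh|\alpha\triangle\hat\alpha|$. Then $\hat\alpha$ also minimizes the exact code length. Likewise, a decision to add or drop one variable can be reversed by exact computation only if its margin is at most $Kh$. These statements hold however many of the responses are outliers.

## 5 Examples

**The error of a single code length.** In the one-way layout, the integral defining $C(L')$ factorizes over the groups. By (2.3), $C(L')=(\frac12E|Z_m|)^p$, where $Z_m=m^{-1/2}\sum_{i\le m}\psi_c(r_i)$ and the $r_i$ are independent with density $f_0$. The variable $\psi_c(r)$ is bounded and has an absolutely continuous component. The classical Edgeworth expansion (Bhattacharya and Ranga Rao 1976, Theorem 20.1) therefore gives

$$E|Z_m|=\sqrt{2I/\pi}\,\Big\{1-\frac\kappa{24m}+o(m^{-1})\Big\},$$

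where $\kappa$ is the excess kurtosis of $\psi_c(r)$. For $c=1.345$ we have $\kappa\approx-1.17$, so $\Delta(L')$ is approximately $0.049\,p^2/n$ for large $m$. The code length itself is thus wrong by a diverging amount when $p/\sqrt n\to\infty$. The case $p=1$ also shows that the order $h$ in (3.1) is attained.

**A variable which costs almost nothing.** In Theorem 3.2 the added variable can be taken as a column of signs $\pm1$ orthogonal to $L$. It increases the term $\frac12\log|X_\alpha^tX_\alpha|$ by $\frac12\log n$. By (3.2), the sum of this term and $\Delta$ increases by at most $\gamma_cm+\frac12\log(\pi m^2)$. If $m\to\infty$ with $m=o(\log n)$, all leverages tend to zero, and yet the usual penalty $\frac12\log n$ disappears from the exact code length. Weighting does not prevent this: for this design (4.1) is solved with all weights equal to one whenever $Ib^2\ge p$.

**Other loss functions.** Take designs with leverages of order $p/n$. Under condition (A), the price of a variable is asymptotically correct whenever $p=o(n)$. For Huber's function, the range in which this holds for all such designs ends at the order $n/\log n$. For least absolute deviations, Theorem 3.2 gives a failure as soon as $p/\sqrt n\to\infty$.

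## 6 Conclusion

For Huber regression, the Fisher information gives correct comparisons between neighboring models in a much larger range of dimensions than it gives correct code lengths. The boundary of this range is governed by $h\log p$. We have shown that the critical value lies between $\gamma_c$ and $2\gamma_c$, but we have not located it within this interval. We have also treated $\sigma$ as given and have not computed numerical values for $K$ and $h_0$.

## Appendix: Proof of Theorems 3.1, 3.2 and 3.3

We first work with a density satisfying (A). Huber's density will be obtained as a limit. Let $U$ be an $n\times d$ matrix, $d=p-1$, whose orthonormal columns span $L$, and let $u_i^t$ be its rows. With $v$ as in (2.3), we have $U^tv=0$ and $\|u_i\|^2+v_i^2\le h$. We may assume $h\le1$. The value of $K$ may change from line to line.

For $z\in\mathbb R^n$, let $r=r(z)$ minimize $\sum\rho(r_i)$ over $z+L$. Put

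$$s_i=\psi(r_i),\qquad D=\mathrm{diag}(\psi'(r_i)),\qquad M=U^tDU,$$

$$\Pi=\mathrm{Id}-D^{1/2}UM^{-1}U^tD^{1/2},\qquad \ell_i=1-\Pi_{ii}.$$

The matrix $\Pi$ is an orthogonal projection, so $0\le\ell_i\le1$. If $d=0$, we put $\Pi=\mathrm{Id}$ and $\lambda_{\min}(M)=\infty$. Differentiating the equation $U^ts=0$ gives

$$\frac{\partial r}{\partial z}=D^{-1/2}\Pi D^{1/2},\qquad\nabla V=s,\qquad H:=\nabla^2V=D^{1/2}\Pi D^{1/2}.$$

All these functions are invariant under translations by $L$. Let $F$ be invariant and locally Lipschitz, with $F$ and $\nabla F$ of polynomial growth. Integration by parts on $L^\perp$ gives

$$E_Q\,\partial_iF=E_Q\,s_iF.\tag{a.1}$$

Our first lemma shows that functions of the residuals are only weakly correlated under $Q$. Its proof is the classical Bochner identity.

**Lemma A.1** *Let $q$ be bounded with a bounded continuous derivative, and let $\int qf=0$. Put $g(t)=f(t)^{-1}\int_{-\infty}^tqf$ and $\zeta_i=q(r_i)-\ell_ig'(r_i)$. Then $\|g\|_\infty\le\|q\|_\infty/(2f(0))$ and $\|g'\|_\infty\le2\|q\|_\infty$. Moreover, for $F$ as in (a.1) and $a\in\mathbb R^n$,*

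$$E_Q\,\zeta_iF=-E_Q\,g(r_i)\partial_iF,\tag{a.2}$$

$$E_Q\Big(\sum_ia_i\zeta_i\Big)^2\le(\|g\|_\infty^2+\|g'\|_\infty^2)\|a\|^2.\tag{a.3}$$

**Proof:** For $t\ge0$ we have

$$|g(t)|\le\|q\|_\infty\int_0^\infty e^{\rho(t)-\rho(t+x)}dx.$$

By convexity, the integral is at most $1/(2f(0))$ and at most $1/\psi(t)$. The case $t\le0$ is symmetric. Since $g'=q+\psi g$, the two bounds follow.

Write $g_i=g(r_i)$. Because $\partial_ir_i=1-\ell_i$, we have $\zeta_i=\partial_ig_i-s_ig_i$, and (a.2) follows from (a.1). Next,

$$\partial_i\zeta_j=(\partial_j-s_j)\partial_ig_j-H_{ij}g_j.$$

Using (a.2) and then (a.1), we obtain

$$E_Q\,\zeta_i\zeta_j=E_Q[g_ig_jH_{ij}+\partial_jg_i\,\partial_ig_j]=E_Q[g_ig_jH_{ij}+g'(r_i)g'(r_j)\Pi_{ij}^2].$$

The matrix $H$ has norm at most one. So does the matrix $(\Pi_{ij}^2)$, which is symmetric with non-negative entries and row sums $\Pi_{ii}\le1$. This proves (a.3). □

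We now apply Stein's method to $\eta=v^ts$. The use of the Hessian of $V$ as a Stein kernel for the law of $\nabla V$ is due to Fathi (2019).

**Lemma A.2** *Let $0<\varepsilon\le1$ and $\omega=h+Q(\lambda_{\min}(M)<\varepsilon)$. Then*

$$\big|E_Q|\eta|-\sqrt{2I/\pi}\big|\le K\omega,$$

*where $K$ depends only on $\varepsilon$ and on a positive lower bound for $f(0)$.*

**Proof:** Note that $2f(0)=\int|\psi|f\le\sqrt I\le1$. On the event $\lambda_{\min}(M)\ge\varepsilon$ we have $\ell_i\le h/\varepsilon$. Hence $E_Q\ell_i\le K\omega$ for every $i$.

Let $g$ and $\zeta_i$ correspond to $q=\psi'-I$ in Lemma A.1. Then $g$ is odd. Write

$$v^tHv=v^tDv-R,\qquad R=\|(\mathrm{Id}-\Pi)D^{1/2}v\|^2=(U^tDv)^tM^{-1}(U^tDv)\le1.$$

Since $U^tv=0$,

$$U^tDv=\sum_iv_i\zeta_iu_i+\sum_iv_i\ell_ig'(r_i)u_i.$$

Apply (a.3) to each coordinate of the first sum, and use $\|U^t\|\le1$ for the second. This gives

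$$E_Q\|U^tDv\|^2\le K\sum_iv_i^2\|u_i\|^2+K\sum_iv_i^2E_Q\ell_i^2\le K\omega.$$

Splitting according to whether $\lambda_{\min}(M)\ge\varepsilon$, we get $E_QR\le K\omega$. Therefore

$$E_Q\Big|v^tHv-I-\sum_iv_i^2\zeta_i\Big|\le K\omega.\tag{a.4}$$

The equation $I\varphi'(t)-t\varphi(t)=|t|-\sqrt{2I/\pi}$ has a bounded solution whose derivative is bounded and Lipschitz. For $I=1$ one has $\|\varphi'\|_\infty\le1$ and $\|\varphi''\|_\infty\le2$ (Chen, Goldstein and Shao 2011, Lemma 2.4), and the general case follows by scaling. By (a.1), (a.4) and (a.2),

$$\begin{aligned}E_Q|\eta|-\sqrt{2I/\pi}&=E_Q[(I-v^tHv)\varphi'(\eta)]\\&=E_Q\Big[\varphi''(\eta)\sum_iv_i^2g(r_i)(Hv)_i\Big]+O(\omega).\end{aligned}$$

We have $\|Hv-Dv\|^2\le R$ and $\sum v_i^4\le h$. Replacing $Hv$ by $Dv$ thus changes the expectation by at most $KE_Q\sqrt{hR}\le K\omega$.

The sum then becomes $\sum_iv_i^3\tilde q(r_i)$ with $\tilde q=g\psi'$. This function is odd and bounded, and it has a bounded continuous derivative. Lemma A.1, applied to $\tilde q$, gives

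$$E_Q\Big|\sum_iv_i^3\tilde q(r_i)\Big|\le K\Big(\sum_iv_i^6\Big)^{1/2}+K\sum_i|v_i|^3E_Q\ell_i\le K\omega.\qquad\square$$

**Proof of Theorem 3.3:** Under (A) we have $\lambda_{\min}(M)\ge\delta$. Take $\varepsilon=\delta$ in Lemma A.2 and use (2.1) and (2.3). □

For Huber's function we must show that, under $Q$, enough residuals fall in $(-c,c)$. To do so we allow the observations to have different score distributions.

Let $\mathcal M$ be the class of even, bounded, continuous probability densities with finite variance which are positive on an open interval, possibly $\mathbb R$, and zero outside it. For $\mu\in\mathcal M$ put

$$\mu^*(t)=\int_{|t|}^\infty x\mu(x)dx,\qquad\text{so that}\qquad(\mu^*)'(t)=-t\mu(t).$$

Up to normalization, $\mu^*$ is the zero bias density of Goldstein and Reinert (1997). For $\mu_1,\dots,\mu_n\in\mathcal M$ define

$$k(s)=\sum_{|A|=d}\det(U_A)^2\prod_{i\in A}\mu_i^*(s_i)\prod_{i\notin A}\mu_i(s_i),\qquad S=\int_{L^\perp}k(s)ds,\tag{a.5}$$

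where $U_A$ consists of the rows indexed by $A$. Both $k$ and $S$ are linear in each $\mu_i$. From now on $d\ge1$ and $h<1$, so any $n-1$ of the vectors $u_i$ span $\mathbb R^d$.

We use one elementary fact. Suppose that the $g_i$ are bounded, continuous and integrable, and that the corresponding $u_i$ span $\mathbb R^d$. Then the image of $\prod g_i(s_i)ds$ under $s\mapsto\sum s_iu_i$ has a bounded continuous density. To see this, solve for $d$ of the variables and use dominated convergence. In particular, $S$ is the value at zero of the image density of $k$.

Fix $j$. For $i\ne j$, let $\xi_i$ be independent with densities $\mu_i$, and put

$$\tau_i=\frac{\mu_i^*(\xi_i)}{\mu_i(\xi_i)},\qquad Y=\sum_{i\ne j}\xi_iu_i,\qquad N=\sum_{i\ne j}\tau_iu_iu_i^t.$$

The determinant and the adjugate of $N$ are affine in each $\tau_i$. Hence $E[\det N;Y\in\cdot\,]$ and $E[\mathrm{adj}\,N;Y\in\cdot\,]$ have even, bounded, continuous densities. We denote them by $P(y)$ and $\Sigma(y)$, and we put $T(t)=P(tu_j)$.

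**Lemma A.3** *The function $T$ is continuously differentiable, $S>0$, and $0\le T(t)\le T(0)\le S$. There is an even function $G$, not depending on $\mu_j$, such that*

$$S=\int G\mu_j,\qquad G(0)=T(0),\qquad G''(t)=-T'(t)/t\ge0.$$

*Replacing $\mu_j$ by $\tilde\mu\in\mathcal M$ multiplies $S$ by at most*

$$\int\max(1,|t|)\tilde\mu(t)dt\Big/\int\min(1,|t|)\mu_j(t)dt.\tag{a.6}$$

**Proof:** The vector $(\mathrm{adj}\,N)u_i$ does not depend on $\tau_i$, by the formula for a rank one update. For smooth $F$ of compact support, integration by parts in each $\xi_i$ therefore gives

$$E[(\mathrm{adj}\,N)\,Y\,F(Y)]=\sum_{i\ne j}E[\tau_i(\mathrm{adj}\,N)u_iu_i^t\nabla F(Y)]=E[\det N\,\nabla F(Y)].$$

Thus $\nabla P(y)=-\Sigma(y)y$. This holds first in the weak sense, and then everywhere, since the right side is continuous. The matrix $\Sigma(y)$ is non-negative definite, so $P$ is maximal at zero. Also $P(0)>0$, because $\int P=E\det N>0$. With $\chi(t)=u_j^t\Sigma(tu_j)u_j\ge0$, we have $T'(t)=-t\chi(t)$.

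The Cauchy–Binet formula and the identity $\det(N+\tau u_ju_j^t)=\det N+\tau u_j^t(\mathrm{adj}\,N)u_j$ give

$$S=\int T\mu_j+\int\chi\mu_j^*=\int G\mu_j,\qquad G(t)=T(t)+t\int_0^t\chi.$$

It follows that $G'(t)=\int_0^t\chi$ and $G-tG'=T\ge0$. Hence $G(t)$ is non-decreasing and $G(t)/t$ is non-increasing for $t>0$. This yields $S\ge G(0)$ and

$$G(1)\min(1,|t|)\le G(t)\le G(1)\max(1,|t|),$$

which implies (a.6). □

The next lemma says that $\mu_j$ hardly matters when $u_j$ is well represented by rows with smooth densities.

**Lemma A.4** *Let $\nu\in\mathcal M$ be twice continuously differentiable on $\mathbb R$ and positive exactly on $(-c,c)$. Suppose that $j\notin J$, that $\mu_i=\nu$ for $i\in J$, and that $u_j=\sum_{i\in J}a_iu_i$. Then $G''\le K\|a\|^2S$, where $K$ depends only on $\nu$.*

**Proof:** The function $P$ is a sum over sets $A\not\ni j$ with weights $\det(U_A)^2$. The term for $A$ is the image density of $g=\prod_{i\ne j}g_i(s_i)$, where $g_i=\mu_i^*$ for $i\in A$ and $g_i=\mu_i$ otherwise. Translating $s$ by $ta$ translates the image by $tu_j$. Thus $T''(t)$ is the same weighted sum of the image densities of $\partial_a^2g$, evaluated at $tu_j$.

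For $i\in J$, the factor $g_i$ is $\nu$ or $\nu^*$. If $|s_i|\ge c$ for some $i\in J$, then $\partial_a^2g=0$. Otherwise

$$\partial_a^2g=g\Big(\sum_{i\in J}a_i\frac{g_i'}{g_i}\Big)^2+\sum_{i\in J}a_i^2\Big(g_i''-\frac{g_i'^2}{g_i}\Big)\prod_{l\ne i,j}g_l.$$

Since $g_i\ge0$, Taylor's formula gives $g_i'^2\le2\|g_i''\|_\infty g_i$. The standard normal density $\phi$ is bounded below on $[-c,c]$. So we have everywhere

$$\partial_a^2g\ge-K\sum_{i\in J}a_i^2\,\phi(s_i)\prod_{l\ne i,j}g_l.$$

Let $T_{[i]}$ and $S_{[i]}$ be obtained by replacing $\mu_i$ with $\phi$. Because $\phi^*=\phi$, summation over $A$ gives $T''\ge-K\sum a_i^2T_{[i]}$. By Lemma A.3, $T_{[i]}\le S_{[i]}\le KS$. Since $T'(0)=0$, we conclude that $G''(t)=-T'(t)/t\le K\|a\|^2S$. □

We now approximate Huber's density. For $0<\delta<1$, let $f_\delta=e^{-\rho}$ be a smooth even density with the following properties: $\rho''=1$ on $[-c,c]$, $\rho''=\delta$ outside $[-c-\delta,c+\delta]$, and $\delta\le\rho''\le1$ everywhere. It satisfies (A).

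The functions $\rho-\rho(0)$ are bounded below by $\rho_c$ and converge to it pointwise as $\delta\to0$. The minima over $z+L$ then converge as well, as one sees by inserting a minimizer for $\rho_c$. By dominated convergence, $f_\delta(0)$, $I$, $C(L)$ and $C(L')$ all tend to their values for $f_0$.

**Lemma A.5** *For $0<\gamma<\gamma_c$ there are $\varepsilon,h_1,\delta_1\in(0,1)$, depending only on $c$ and $\gamma$, such that for $f=f_\delta$ with $\delta\le\delta_1$ and for $h\le h_1$,*

$$Q(\lambda_{\min}(M)<\varepsilon)\le2\varepsilon^{-1}d\,e^{-\gamma/h}.$$

**Proof:** We construct a random set $J$ of observations with $|r_i|<c$, and compare it with a set chosen by independent trials.

*Construction of $J$.* Let $\mu$ be the density of $\psi(r)$ when $r$ has density $f$. Then $\mu\in\mathcal M$, $\mu(\psi(r))=f(r)/\psi'(r)$ and $\mu^*(\psi(r))=f(r)$.

By strong convexity, $z\mapsto s=\nabla V(z)$ is a diffeomorphism of $L^\perp$. The restriction of $H$ to $L^\perp$ is the Schur complement of $M$ in $D$, so the Jacobian determinant is $\det D/\det M$. Under $Q$, the density of $s$ on $L^\perp$ is therefore proportional to $\det M\prod\mu(s_i)$. This is the function $k$ of (a.5) with all $\mu_i=\mu$.

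By (1.1), we can choose $0<\theta_1<\theta<\int_{-c}^cf_0$ with $-\log(1-\theta_1)>\gamma$. We can then choose $\nu$ as in Lemma A.4 with $\sup(\theta\nu/f_0)<1$. On $[-c,c]$ we have $\mu=f_\delta$. So for small $\delta$,

$$\mu=\theta\nu+(1-\theta)\tilde\nu,$$

where $\tilde\nu\in\mathcal M$ has variance at most $1/(1-\theta)$.

Let $k_J$ and $S_J$ be given by (a.5) with $\mu_i=\nu$ on $J$ and $\mu_i=\tilde\nu$ elsewhere. Give the pair $(J,s)$ the density proportional to $\theta^{|J|}(1-\theta)^{n-|J|}k_J(s)$. By multilinearity, $s$ has the same law as under $Q$. For $i\in J$ we have $|s_i|<c$, and so $\psi'(r_i)=1$. Consequently

$$M\succeq M_J:=\sum_{i\in J}u_iu_i^t.\tag{a.7}$$

*Conditional probabilities.* The conditional probability that $j\in J$, given $J\setminus\{j\}$, is

$$\pi_j(J)=\frac{\theta S_{J\cup\{j\}}}{\theta S_{J\cup\{j\}}+(1-\theta)S_{J\setminus\{j\}}}.$$

By (a.6), it is at least a constant $\theta_0>0$.

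Let $h_j(J)=u_j^tM_{J\cup\{j\}}^+u_j$, where $+$ denotes the Moore–Penrose inverse. This is the leverage of row $j$ among the rows in $J\cup\{j\}$. If $h_j(J)<1$, then $u_j=\sum_{i\in J\setminus\{j\}}a_iu_i$ with

$$a_i=\frac{u_i^tM_{J\cup\{j\}}^+u_j}{1-h_j(J)},\qquad\|a\|^2=\frac{h_j(J)}{1-h_j(J)}.$$

Lemmas A.3 and A.4 give $S_{J\setminus\{j\}}=\int G\tilde\nu\le(1+K\|a\|^2)S_{J\cup\{j\}}$. Hence there is a constant $\ell_0\in(0,1)$ such that

$$h_j(J)\le\ell_0\quad\Longrightarrow\quad\pi_j(J)\ge\theta_1.\tag{a.8}$$

*Independent trials.* Put $\Gamma(t)=\log(1-\theta_1+\theta_1e^{-t})$. Choose $t_0\ge1$, and then $\varepsilon\in(0,1)$, such that $2\varepsilon t_0+\Gamma(t_0)\le-\gamma$. Define

$$\Phi(J)=\mathrm{tr}\,(2\varepsilon\,\mathrm{Id}-M_J)_+.$$

Let $J^*$ contain each index independently with probability $\theta_1$. For independent random symmetric matrices $Y_i$, one has

$$E\,\mathrm{tr}\exp\Big(\sum_iY_i\Big)\le\mathrm{tr}\exp\Big(\sum_i\log Ee^{Y_i}\Big)$$

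(Tropp 2012, Lemma 3.4). Take $Y_i=-(t_0/h)1_{\{i\in J^*\}}u_iu_i^t$. Since $\Gamma$ is convex, $\Gamma(0)=0$ and $\|u_i\|^2\le h$, we have $\log Ee^{Y_i}\preceq h^{-1}\Gamma(t_0)u_iu_i^t$. Using $x_+\le e^{t_0x/h}$ and $\sum u_iu_i^t=\mathrm{Id}$, we find

$$E\Phi(J^*)\le d\exp\{(2\varepsilon t_0+\Gamma(t_0))/h\}\le d\,e^{-\gamma/h}.\tag{a.9}$$

*Rows of high leverage.* Assume that $h\le\varepsilon\ell_0/2$. For $j\in J$, expand $h_j(J)$ in the eigenvectors of $M_J$. The eigenvalues which are at least $\varepsilon$ contribute at most $\ell_0/2$. Each eigenvalue in $(0,\varepsilon)$ contributes exactly one to $\sum_{j\in J}h_j(J)$, and there are at most $\Phi(J)/\varepsilon$ such eigenvalues. So at most $2\Phi(J)/(\varepsilon\ell_0)$ indices $j\in J$ have $h_j(J)>\ell_0$. Since $h_j(J)$ depends only on $J\setminus\{j\}$ and $\pi_j\ge\theta_0$, it follows that

$$\sum_{j=1}^n\Pr(h_j(J)>\ell_0)\le\frac{2E\Phi(J)}{\theta_0\varepsilon\ell_0}.\tag{a.10}$$

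*Comparison.* Start from $J^0=J$ and carry out one sweep of the Gibbs sampler, using independent uniform variables $\vartheta_1,\dots,\vartheta_n$ on $[0,1]$. At step $j$, the index $j$ is included if and only if $\vartheta_j\le\pi_j(J^{j-1})$. Every $J^j$ has the law of $J$.

Realize $J^*$ as $\{j:\vartheta_j\le\theta_1\}$. If $j\in J^*\setminus J^n$, then $h_j(J^{j-1})>\ell_0$ by (a.8). Thus (a.10) bounds $E|J^*\setminus J^n|$. Adding an index to a set does not increase $\Phi$, and it lowers $\Phi$ by at most $h$. Hence

$$\Phi(J^n)\le\Phi(J^*)+h\,|J^*\setminus J^n|.$$

Taking expectations and using (a.9), we get

$$E\Phi(J)\le d\,e^{-\gamma/h}+\frac{2h}{\theta_0\varepsilon\ell_0}E\Phi(J).$$

For $h\le h_1=\theta_0\varepsilon\ell_0/4$, this gives $E\Phi(J)\le2d\,e^{-\gamma/h}$. By (a.7), $\lambda_{\min}(M)<\varepsilon$ implies $\Phi(J)>\varepsilon$. Markov's inequality completes the proof. □

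**Proof of Theorem 3.1:** Apply Lemma A.2 to $f_\delta$, with $\varepsilon$ from Lemma A.5. If $d=0$, the probability in the definition of $\omega$ is zero. If $h>h_1$, it is at most $h/h_1$. In the remaining case it is bounded by Lemma A.5. So $\omega\le K(h+pe^{-\gamma/h})$ in all cases.

By (2.1) and (2.3),

$$\exp\{\Delta(L')-\Delta(L)\}=\frac{E_Q|\eta|}{\sqrt{2I/\pi}}.$$

Hence (3.1) holds for $f_\delta$. Since $f_\delta(0)\to f_0(0)$, the constant can be taken independent of small $\delta$. Now let $\delta\to0$ with the design fixed. □

**Proof of Theorem 3.2:** Write the data of group $j$ as $z_j+t_jm^{-1/2}\mathbf 1$, with $z_j\perp\mathbf 1$. As a function of $t_j$, their joint density is log-concave. Let $F(z_j)$ be its maximum, and let $\Lambda(z_j)$ be the length of the interval on which the maximum is attained. Put $Z_m=m^{-1/2}\sum_{i\le m}\psi_c(r_i)$, with $r_i$ independent with density $f_0$. By (2.3),

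$$C_1:=\int F=\tfrac12E|Z_m|\le\tfrac12\sqrt I,\qquad C(L')=C_1^p.$$

The level $t_j$ maximizes the density exactly when the scores of the group sum to zero. This happens in particular when half of the observations exceed $c$ and the other half are below $-c$. Therefore

$$\int\Lambda F=\Pr(Z_m=0)\ge\binom m{m/2}\Big(\frac{1-I}2\Big)^m\ge\frac{e^{-\gamma_cm}}{\sqrt{2m}}.$$

Orthonormal coordinates on $L^\perp$ are given by $z_1,\dots,z_p$ and $t=p^{-1/2}\sum_j\pm t_j$, with the signs which define $L$. For fixed $z_1,\dots,z_p$, all groups can attain their maxima simultaneously when $t$ lies in an interval of length $p^{-1/2}\sum_j\Lambda(z_j)$. Hence

$$C(L)\ge p^{-1/2}\int\sum_j\Lambda(z_j)\prod_lF(z_l)\,dz\ge\sqrt{\frac p{2m}}\;e^{-\gamma_cm}\,C_1^{p-1}.$$

It follows that

$$\exp\{\Delta(L')-\Delta(L)\}=\sqrt{\frac{2\pi}I}\,\frac{C(L')}{C(L)}\le\sqrt{\frac{\pi m}p}\;e^{\gamma_cm},$$

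which is (3.2). If $m\le\gamma^{-1}\log p$ and $p\to\infty$, then $\log m=o(\log p)$ and $\log n\sim\log p$. This gives the second assertion.

For Laplace errors the scores are random signs, so $\Pr(Z_m=0)\ge(2m)^{-1/2}$. The rest of the argument is unchanged. □

## References

[1] Barthe, F. and Naor, A. (2002). Hyperplane projections of the unit ball of $\ell_p^n$. *Discrete Comput. Geom.* **27**, 215–226.

[2] Bhattacharya, R.N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley, New York.

[3] Chen, L.H.Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer, Heidelberg.

[4] Dowty, J.G. (2015). Higher-order asymptotics for the parametric complexity. arXiv:1510.00112.

[5] Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.* **47**, 2172–2185.

[6] Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* **7**, 935–952.

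[7] Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

[8] Ivanov, G. (2026). The maximal volume of projections of the cross-polytope. arXiv:2607.12072.

[9] Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

[10] Lau, T. and Choi, G.P.T. (2026). Exact Schur–Sylvester dimensionality reductions for non-smooth stochastic complexity and manifold sampling. arXiv:2606.23867.

[11] Qian, G. and Künsch, H.R. (1996). On model selection in robust linear regression. Research Report No. 80, Seminar für Statistik, ETH Zürich.

[12] Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory* **42**, 40–47.

[13] Shtarkov, Yu.M. (1987). Universal sequential coding of single messages. *Problems Inform. Transmission* **23**, 175–186.

[14] Tang, Y. and Reid, N. (2021). Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.

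[15] Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.
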